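# Over-Relaxed Consensus-Based Optimization in Hilbert Spaces: Convergence of Fixed Swarms and Galerkin-Uniform Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herty, Huang and Kouhkouh analyzed a time-discrete Consensus-Based Optimization (CBO) scheme with common trace-class noise. For a concentrated swarm in a finite-dimensional active subspace, they bounded the essential infimum of the limiting energy. We prove convergence with high probability for the same scheme, within the same stability region, when the global minimizer is nondegenerate and the drift step $\lambda h$ is close to $2$. Two particles, one of which starts in a fixed sublevel set, reach any accuracy in the full infinite-dimensional space. In finite dimension the same holds for every swarm size. For $N$ Gaussian initial particles, covariance eigenvalues of order $k^{-2a}$, a minimizer of smoothness $\nu\le a$ and suitable parameters, the error is $O(N^{-2\nu}+M^{-2\nu})$, uniformly in the Galerkin dimension $M$.

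## 1. Introduction

Consensus-Based Optimization [3, 16] minimizes a function without derivatives by attracting randomly perturbed particles to their Gibbs-weighted mean. Its analysis has two parts: the particles must agree, and the point on which they agree must be nearly optimal. The second part usually rests on the Laplace principle, and therefore on having particles very close to the minimizer; see [5] for a review.

**Time-discrete CBO.** Ha, Jin and Kim [7] treated common-noise schemes directly at the particle level. For independent noises in $\mathbb R^d$, convergence in probability [6] and in mean square [1] follows through the mean-field limit. Choi, Lee and Song [4] locate the limit of a regularized continuous-time system with high probability when the minimizer is nondegenerate. Byeon, Ha and Won [2] take the best particle as consensus point, so that the limit is at least as good as the best initial sample. In these guarantees the swarm grows with the required accuracy.

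**CBO in Hilbert spaces.** Function-space versions of CBO appear in [10, 13]. The closest work is that of Herty, Huang and Kouhkouh [9]. On an active subspace $V$ of dimension $M<\infty$, they prove that the particles converge to a common state $X_\infty$. Their Theorem 4.3 and Corollary 4.6 give
$$\operatorname{ess\,inf}\mathcal E(X_\infty)-\min_V\mathcal E<\eta$$
for large inverse temperature $\alpha$ and an initial variance that is small in terms of $\alpha$. This says only that success has positive probability. They leave open the case $M=\infty$ and a joint estimate of the optimization and Galerkin errors.

**The present work.** We keep the algorithm of [9] and its stability condition, which allows $0<\lambda h<2$. Near the upper end of this interval, each step almost reflects the swarm through its best particle, and the swarm shrinks slowly. This reflection is the basic move of Torczon's multidirectional search [18]. Here, however, there is no acceptance test or step-size control, the simplex is deformed by noise, and it need not span the space.

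**Dimension-robust accuracy.** Sampling alone is very expensive in a Hilbert space. A Gaussian law with the eigenvalues $k^{-2}$ used in [9] gives mass at most $e^{-c/\eta}$ to a ball of small radius $\sqrt\eta$. Our results require only one particle in a *fixed* sublevel set. For these eigenvalues and a minimizer of smoothness $\nu=1$, accuracy $\eta$ is reached with $O(\eta^{-1/2})$ particles and polynomially many iterations.

### 1.1. Main Contributions

1. **Two particles suffice in infinite dimension.** For $M=\infty$ and noise at any fixed fraction of its stability limit, $X_\infty$ approaches the global minimizer in probability (Theorem 4.6).
2. **Every fixed swarm suffices in finite dimension.** For $M<\infty$ and $N\ge2$, the error and the failure probability are bounded by a power of $2-\lambda h$ (Theorem 4.7). Neither result restricts the initial variance.
3. **A joint particle and Galerkin rate.** For weak noise or a concentrated swarm, the limit is nearly as good as the best point of the *affine hull* of the initial particles (Theorem 5.1). This gives the rate $N^{-2\nu}+M^{-2\nu}$ (Corollary 5.2).
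4. **Lower bounds.** The exponent of $N$ is optimal for $\nu=a$. With fixed parameters and $\alpha=\infty$, the error can decay no faster than a power of $1/\log N$, even for a quadratic objective (Proposition 5.3).

These convergence results assume strong convexity on one sublevel set, which [9] does not. Under the hypotheses of [9] alone, we show that its essential-infimum error is exactly zero, with no condition on $\alpha$ or on the variance (Corollary 3.2).

### 1.2. Organization of the paper

**Section 2** defines the scheme, and **Section 3** bounds the size of the swarm from both sides. **Section 4** treats fixed swarms. **Section 5** proves the Galerkin-uniform rates. The main arguments are carried out at $\alpha=\infty$, and **Appendix A** transfers them to finite $\alpha$.

## 2. The Over-Relaxed Particle System

Let $H$ be a Hilbert space with norm $|\cdot|$ and orthonormal basis $(\phi_k)_{k\ge1}$. Let $Q\phi_k=\beta_k\phi_k$, where $\beta_1\ge\beta_2\ge\dots>0$ is summable. By rescaling $\sigma$ we assume $\sum_k\beta_k=1$. Write $P_\ell$ for the projection onto the first $\ell$ modes. For $1\le M\le\infty$, put $V=P_MH$ and $C_{Q,M}=\sum_{k\le M}\beta_k$. Let $W,W_0,W_1,\dots$ be independent centered Gaussian vectors with covariance $P_MQ/C_{Q,M}$, independent of the initial particles.

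**Definition 2.1** (The scheme of [9]). Set $\gamma=\lambda h$ and $\zeta^2=\sigma^2hC_{Q,M}$. For $X_0^1,\dots,X_0^N\in V$, let
$$X_{n+1}^i=X_n^i-\gamma(X_n^i-\mathfrak m_n)+\zeta d_n^iW_n,\qquad d_n^i=|X_n^i-\mathfrak m_n|,$$
where $\mathfrak m_n$ is the mean of the particles with weights proportional to $e^{-\alpha\mathcal E(X_n^i)}$. For $\alpha=\infty$, as in [2], $\mathfrak m_n$ is the particle of lowest energy, with ties broken by the index.

The initial data and $W_0,\dots,W_{n-1}$ generate $\mathcal F_n$. We use the parameters
$$\delta=\gamma(2-\gamma),\qquad \kappa=\zeta^2/\delta,\qquad \rho=(1-\gamma)^2+\zeta^2=1-(1-\kappa)\delta .$$
We always impose the stability condition $\rho<1$ of [9], that is, $0<\gamma<2$ and $0<\kappa<1$. The scheme is *over-relaxed* if $\gamma>1$ and $\delta\le1/6$. In that case we put
$$b=\gamma-1=\sqrt{1-\delta},\qquad s=\zeta/b,\qquad\text{so that}\quad \kappa\delta\le s^2\le2\delta\le1/3 .$$

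**Remark 2.2** (Gaussian moments). We have $\mathbb E|W|^2=1$, $\mathbb E|W|^4\le3$ and $\mathbb E[\langle g,W\rangle^2|W|^2]\le3\,\mathbb E\langle g,W\rangle^2$. For $k\le M$, the variance of $\langle W,\phi_k\rangle$ lies between $\beta_k$ and $\beta_k/\beta_1$.

## 3. Emergence of Consensus: Two-Sided Estimates

Write $X_n^{ij}=X_n^i-X_n^j$. Let $\mathbf X_n=(X_n^{ij})_{i,j}\in V^{N\times N}$, and let $R_n$ be its Hilbert norm. The diameter $D_n$ of the swarm satisfies $d_n^i\le D_n\le R_n\le ND_n$. Moreover,
$$X_{n+1}^{ij}=(1-\gamma)X_n^{ij}+\zeta(d_n^i-d_n^j)W_n,\qquad |d_n^i-d_n^j|\le|X_n^{ij}|. \tag{3.1}$$
In this section $Y_n$ denotes either one difference $X_n^{ij}$ or the array $\mathbf X_n$. Initial data are deterministic unless stated otherwise. The first result is essentially [9, Theorems 3.1 and 3.4].

**Theorem 3.1** (Consensus). *For all $M\le\infty$ and $\alpha\le\infty$, we have $\mathbb E[|Y_{n+1}|^2\mid\mathcal F_n]\le\rho|Y_n|^2$. The particles converge almost surely to a common limit $X_\infty$, and*
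$$\mathbb E\big[|X_\infty-X_n^i|\,\big|\,\mathcal F_n\big]\le\frac{4R_n}{(1-\kappa)(2-\gamma)}. \tag{3.2}$$

*Proof.* Squaring (3.1) gives the first claim. Hence $\mathbb E[(d_{n+k}^i)^2\mid\mathcal F_n]\le\rho^kR_n^2$. The increments of each particle are therefore absolutely summable, and the limits coincide. The drift contributes at most $\gamma R_n/(1-\sqrt\rho)$ to (3.2). The orthogonal noise increments contribute at most $\zeta R_n/\sqrt{1-\rho}$. Each is at most half of the stated bound. ∎

**Corollary 3.2** (The essential infimum). *Let $\mathcal E$ be continuous, with $\mathcal E_{\min}=\min_V\mathcal E$. Let the initial particles be i.i.d., with a law that charges $\{\mathcal E\le\mathcal E_{\min}+\varepsilon\}$ for every $\varepsilon>0$. Then $\operatorname{ess\,inf}\mathcal E(X_\infty)=\mathcal E_{\min}$ for every $N$ and $\alpha$.*

*Proof.* Choose $z$ in the support with $\mathcal E(z)\le\mathcal E_{\min}+\varepsilon$. For each $r>0$, all particles start within distance $r$ of $z$ with positive probability. Given this event, (3.2) shows that $|X_\infty-z|\le Cr$ with probability at least $1/2$, where $C$ does not depend on $r$. Take $r$ and $\varepsilon$ small. ∎

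By (3.2), a fixed swarm can travel arbitrarily far in mean only if $(1-\kappa)(2-\gamma)\to0$. This motivates over-relaxation, which we assume from now on, except in Proposition 5.3(1).

**Lemma 3.3** (Slow collapse). *There is an absolute constant $C_0$ such that, for $Y_0\neq0$ and $K,\varepsilon>0$,*
$$\mathbb P\Big(\sup_k|Y_k|\ge K|Y_0|\Big)\le K^{-2},\qquad \mathbb P\Big(\min_{k\le n}|Y_k|\le\varepsilon|Y_0|\Big)\le\sqrt\varepsilon\,e^{C_0\delta n}.$$

*Proof.* The first bound is the maximal inequality for the supermartingale $|Y_k|^2$.

Projecting (3.1) onto $Y_k$ gives $|Y_{k+1}|\ge b|Y_k||1+\xi|$, where $\xi$ is conditionally a centered Gaussian variable of variance at most $s^2$. By Taylor's formula and symmetry, the event $|\xi|\le1/2$ contributes at most $1+Cs^2$ to $\mathbb E|1+\xi|^{-1/2}$. The complement contributes at most $Cs^2$, because its probability and the density on it are $O(s^2)$ and the singularity is integrable. Thus $e^{-C_0\delta k}|Y_k|^{-1/2}$ is a supermartingale for a suitable $C_0$, and the maximal inequality applies again. ∎

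## 4. Convergence of a Fixed Swarm to the Minimum

**Assumption 4.1.**

1. The objective $\mathcal E:H\to\mathbb R$ has an $L$-Lipschitz gradient and a global minimizer $x^*$, with value $\mathcal E_*$. There are $\mu,\Delta>0$ such that, for all $x,y\in B:=\{\mathcal E\le\mathcal E_*+2\Delta\}$,
$$\mathcal E(y)\ge\mathcal E(x)+\langle\nabla\mathcal E(x),y-x\rangle+\tfrac\mu2|y-x|^2. \tag{4.1}$$
2. The $N\ge2$ initial particles are distinct. Exactly one has the lowest energy, and this energy is at most $\mathcal E_*+\Delta$.

**Remark 4.2.** A Lipschitz gradient is also the regularity assumed in [9]. Condition (4.1) holds for small $\Delta$ if $\mathcal E$ is $C^2$ near $x^*$, its Hessian at $x^*$ is coercive, and $\inf_{|x-x^*|\ge\varepsilon}\mathcal E>\mathcal E_*$ for all $\varepsilon>0$. Any number of local minima may lie outside $B$. For strongly convex objectives, including the examples in [9], every $\Delta$ is allowed.

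By (4.1), $B$ is bounded. Fix $G\ge1$, depending only on $L,\mu,\Delta$, with $|\nabla\mathcal E|\le G$ on $B$. For $\alpha=\infty$, write
$$x_n=\mathfrak m_n,\qquad \mathcal E_n=\mathcal E(x_n),\qquad g_n=P_M\nabla\mathcal E(x_n),\qquad S_n=\max_{i,j}\langle g_n,X_n^{ij}\rangle .$$
The best particle does not move, so $x_n$ is also a particle at time $n+1$. Hence $\mathcal E_n$ decreases to $\mathcal E(X_\infty)$, and $x_n\in B$. The next lemma adapts a standard estimate from direct search [14].

**Lemma 4.3** (Descent by reflection). *For $\alpha=\infty$,*
$$\mathbb E[\mathcal E_n-\mathcal E_{n+1}\mid\mathcal F_n]\ge bS_n-LD_n^2 .$$

*Proof.* Let $(i,j)$ attain $S_n$. Since $\mathcal E(X_n^j)\ge\mathcal E_n$, smoothness gives $\langle g_n,X_n^j-x_n\rangle\ge-LD_n^2/2$. Hence $\langle g_n,X_n^i-x_n\rangle\ge S_n-LD_n^2/2$. Also $X_{n+1}^i=x_n-b(X_n^i-x_n)+\zeta d_n^iW_n$, so
$$\mathbb E[\mathcal E(X_{n+1}^i)\mid\mathcal F_n]\le\mathcal E_n-b\langle g_n,X_n^i-x_n\rangle+\tfrac L2\rho D_n^2 .$$
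Finally, $\mathcal E_{n+1}\le\mathcal E(X_{n+1}^i)$. ∎

The following comparison is proved in Appendix A.

**Proposition 4.4** (Finite inverse temperature). *Let Assumption 4.1 hold and $\kappa\le\bar\kappa<1$. There are $A,C$, depending only on $L,\mu,\Delta,\bar\kappa$, with the following property. Let $\Gamma\ge\max(N,D_0,1/\delta,1/\kappa)$. Suppose that the initial pair distances and the gap between the two lowest initial energies are at least $1/\Gamma$. Let $\ell<\infty$ and $\alpha$ satisfy*
$$\max_{i,j}|(I-P_\ell)X_0^{ij}|^2+\mathbb E|(I-P_\ell)W|^2\le\Gamma^{-A},\qquad \alpha\ge\Gamma^A\ell^4/\beta_\ell .$$
*Then, with probability at least $1-C/\Gamma$, the limits at inverse temperatures $\alpha$ and $\infty$, driven by the same noise, are within $1/\Gamma$ of each other. Their energies then differ by at most $(G+L)/\Gamma$.*

In the rest of this section, $C,c>0$ may depend on $\mathcal E,Q,M,N,\kappa$ and the initial swarm, but on nothing else.

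### 4.1. Two particles in infinite dimension

Let $N=2$ and $M=\alpha=\infty$. Put $v_n=(-b)^{-n}X_n^{12}$ and $\theta_n=v_n/|v_n|$. Here $d_n^1-d_n^2=\pm D_n$. Multiplying $W_n$ by an $\mathcal F_n$-measurable sign preserves its conditional law, so we may write
$$v_{n+1}=|v_n|(\theta_n+sW_n). \tag{4.2}$$

**Lemma 4.5** (Loss of memory). *For $g\in H$ and $k,n\ge0$,*
$$\mathbb E[\langle g,\theta_{k+n}\rangle^2\mid\mathcal F_k]\le C\langle Qg,g\rangle+Ce^{-c\delta n}\langle g,\theta_k\rangle^2 .$$

*Proof.* By the Markov property and scaling, take $k=0$ and $|v_0|=1$. Define
$$\Phi(v)=\int_0^\infty\mathbb E|v+\sqrt t\,W|^{-6}\,dt ,$$
which is homogeneous of degree $-4$. The first thirteen coordinates of $W$ have a bounded joint density, so $\sup_x\mathbb E|x+W|^{-12}<\infty$. For $|v|=1$ the integrand is therefore at most $Ct^{-3}$. It is also at most
$$2^6+Ct^{-3}\,\mathbb P(\sqrt t\,|W|>1/2)^{1/2}\le C.$$
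By Jensen's inequality it is at least $(1+t)^{-3}$. Hence $\frac12|v|^{-4}\le\Phi(v)\le C|v|^{-4}$, and
$$\mathbb E\Phi(v+s|v|W)=\Phi(v)-\int_0^{s^2|v|^2}\mathbb E|v+\sqrt t\,W|^{-6}\,dt\le(1-cs^2)\Phi(v).$$
It follows that $\mathbb E(|v_l|/|v_n|)^4\le Ce^{-c\delta(n-l)}$ for $l\le n$. Expanding (4.2) also gives $\mathbb E(|v_n|/|v_l|)^4\le e^{C\delta(n-l)}$.

Let $k_j=\max(0,n-j\lceil1/\delta\rceil)$ and $I_j=\langle g,v_{k_j}-v_{k_{j+1}}\rangle/|v_{k_{j+1}}|$. Burkholder's inequality gives $\|I_j\|_{L^4}\le C\langle Qg,g\rangle^{1/2}$. Now
$$\langle g,\theta_n\rangle=\frac{\langle g,\theta_0\rangle}{|v_n|}+\sum_{j:\,k_j>0}I_j\frac{|v_{k_{j+1}}|}{|v_n|}.$$
The first term has $L^2$ norm at most $Ce^{-c\delta n}|\langle g,\theta_0\rangle|$. By Hölder's inequality, the $j$-th summand has $L^2$ norm at most $Ce^{-cj}\langle Qg,g\rangle^{1/2}$. ∎

**Theorem 4.6** (Convergence, Part I). *Let Assumption 4.1 hold with $M=\infty$ and $N=2$, and fix $\kappa\in(0,1)$. For every $\eta>0$ there is $\delta_0>0$ such that, for each $\delta\le\delta_0$ and all sufficiently large $\alpha$,*
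$$\mathbb P\big(\mathcal E(X_\infty)-\mathcal E_*\le\eta\big)\ge1-\eta .$$

The decrease of the energy controls only $Q^{1/2}g_n$, which in infinite dimension can be small far from $x^*$. The main task is to show that the particles do not escape into high frequencies.

*Proof.* For fixed $\delta$, Proposition 4.4 applies with every large $\Gamma$. It therefore suffices to take $\alpha=\infty$ and show that $\mathbb E\,\mathcal E(X_\infty)\to\mathcal E_*$ as $\delta\to0$.

Fix an integer $T$, to be chosen in Step 5. Put $m=\lceil1/\delta\rceil$ and $n_*=(T+1)m$. By Lemma 3.3, we can take $\delta$ so small that $\mathbb P(\min_{n\le n_*}D_n<\sqrt\delta)\le1/T$. No constant below depends on $T$.

**Step 1.** *(The slope along the line.)* Let $z_n=\langle g_n,\theta_n\rangle$, so that $S_n=D_n|z_n|$. On $\{D_n\ge\sqrt\delta\}$, Lemma 4.3 gives
$$b|z_n|\le\delta^{-1/2}\,\mathbb E[\mathcal E_n-\mathcal E_{n+1}\mid\mathcal F_n]+LD_n .$$
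Since $|z_n|\le G$ and $\mathbb ED_n\le\rho^{n/2}D_0$, summation yields
$$\delta\sum_{n<n_*}\mathbb Ez_n^2\le C. \tag{4.3}$$

**Step 2.** *(The gain from rotation.)* We use a line-search estimate in the spirit of random pursuit [17]. Let $p_n=x_n+r_n\theta_n$ minimize $\mathcal E$ on the line through the two particles, and put $\hat g_n=\nabla\mathcal E(p_n)$. Then $\langle\hat g_n,\theta_n\rangle=0$, and (4.1) gives $|r_n|\le|z_n|/\mu$.

The next line is $x_n+\mathbb R(\theta_n+sW_n)$. It contains the point
$$p_n+sr_nW_n+\xi(\theta_n+sW_n),\qquad \xi=-\frac{s\langle\hat g_n,W_n\rangle}{4L}.$$
Consequently,
$$\mathcal E(p_{n+1})\le\mathcal E(p_n)+s(r_n+\xi)\langle\hat g_n,W_n\rangle+Ls^2r_n^2|W_n|^2+L\xi^2|\theta_n+sW_n|^2 .$$
By Remark 2.2 and $3s^2\le1$,
$$\mathbb E[\mathcal E(p_{n+1})\mid\mathcal F_n]\le\mathcal E(p_n)-\frac{s^2}{8L}\langle Q\hat g_n,\hat g_n\rangle+Ls^2r_n^2 .$$
We sum this and use (4.3) and $|\hat g_n-g_n|\le L|r_n|$. This gives $\delta\sum_{n<n_*}\mathbb E\langle Qg_n,g_n\rangle\le C$. Hence there are deterministic times $n_0=0$ and $n_j\in[jm,(j+1)m)$ with
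$$\sum_{j=1}^T\mathbb E\big[z_{n_j}^2+\langle Qg_{n_j},g_{n_j}\rangle\big]\le C. \tag{4.4}$$

**Step 3.** *(The displacement in one block.)* Fix $j$ and put $k=n_{j-1}$. For $n\ge k$ we can write
$$e_n:=x_n-x_k=U_n+\tau_n\theta_n,\qquad U_k=0,\qquad U_{n+1}=U_n-s\tau_nW_n,$$
with adapted scalars $\tau_n$. This follows by induction, since $x_{n+1}-x_n$ and $\theta_n+sW_n$ are both parallel to $\theta_{n+1}$. By (4.1),
$$\tfrac\mu2|e_n|^2\le\mathcal E_k-\mathcal E_n+\langle g_n,e_n\rangle\le\mathcal E_k-\mathcal E_n+\tau_nz_n+\langle g_k,U_n\rangle+L|e_n||U_n| .$$
The term $\langle g_k,U_n\rangle$ has mean zero, and $|\tau_n|\le|e_n|+|U_n|$. Young's inequality gives
$$\mathbb E\tau_n^2\le C\,\mathbb E\big[\mathcal E_k-\mathcal E_n+z_n^2+|U_n|^2\big],\qquad\text{while}\qquad \mathbb E|U_n|^2=s^2\sum_{l=k}^{n-1}\mathbb E\tau_l^2 .$$
Let $\mathcal M_j,t_j$ be the values of $U_n,\tau_n$ at $n=n_j$. Since $s^2(n_j-k)\le C$, Gronwall's lemma shows that
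$$\varepsilon_j:=\mathbb E\big[|\mathcal M_j|^2+t_j^2\big]\le C\,\mathbb E\Big[\mathcal E_k-\mathcal E_{n_j}+z_{n_j}^2+\delta\sum_{k\le n<n_j}z_n^2\Big].$$
Together with (4.3) and (4.4), this gives
$$x_{n_j}-x_{n_{j-1}}=\mathcal M_j+t_j\theta_{n_j},\qquad\sum_{j=1}^T\varepsilon_j\le C. \tag{4.5}$$

**Step 4.** *(Adding the blocks in a weaker norm.)* For an integer $J\ge1$, define
$$|x|_J=\langle(I+JQ)^{-1}x,x\rangle^{1/2}=\sup\{\langle g,x\rangle:\ |g|^2+J\langle Qg,g\rangle\le1\}.$$
We claim that, for $i<k\le\min(2J,T)$,
$$\mathbb E|x_{n_k}-x_{n_i}|_J^2\le C\Sigma,\qquad\Sigma:=\sum_{i<j\le k}\varepsilon_j . \tag{4.6}$$
The $\mathcal M_j$ are orthogonal and $|\cdot|_J\le|\cdot|$, so their sum satisfies this bound. For the other terms we use a lagged martingale decomposition, as in [15]. Put
$$\xi_{j,l}=\mathbb E\big[t_j\theta_{n_j}\,\big|\,\mathcal F_{n_{\max(j-l,0)}}\big].$$
Apply the conditional Cauchy–Schwarz inequality and Lemma 4.5 to $\langle g,\xi_{j,l}\rangle$. Taking the supremum over a countable dense set of $g$ in the definition of $|\cdot|_J$, we get
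$$\big(\mathbb E|\xi_{j,l}|_J^2\big)^{1/2}\le C\sqrt{\varepsilon_j}\,\big(J^{-1/2}+e^{-c\min(j,l)}\big).$$
With $l_0=\lceil\sqrt J\rceil$, write
$$t_j\theta_{n_j}=\sum_{l=0}^{l_0-1}(\xi_{j,l}-\xi_{j,l+1})+\xi_{j,l_0}.$$
For fixed $l$, the differences are orthogonal as $j$ varies, and they vanish for $j\le l$. Their sum over $i<j\le k$ thus has $L^2$ norm at most $C\sqrt\Sigma\,(J^{-1/2}+e^{-cl})$. Summing over $l<l_0$ gives $C\sqrt\Sigma$. The remainders contribute at most
$$C\sum_{i<j\le k}\sqrt{\varepsilon_j}\,\big(J^{-1/2}+e^{-cj}+e^{-cl_0}\big)\le C\sqrt\Sigma,$$
because $k\le2J$. This proves (4.6).

**Step 5.** *(Choice of a good time.)* The selection below resembles Jones's convergence proof for projection pursuit [12]. As $J\to\infty$, we have $|x|_J\to0$ for each $x$, and $\varphi(J):=\sum_k\beta_k/(1+J\beta_k)\to0$. The definition of $U_n$ gives $\mathbb E|\mathcal M_j|_J^2=\varphi(J)\,\mathbb E|\mathcal M_j|^2$. Lemma 4.5, applied to each $\phi_k$, gives $\mathbb E|\theta_n|_J^2\le C(\varphi(J)+|\theta_0|_J^2)$. By (4.5),
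$$\mathbb E|x_{n_i}-x^*|_J\le|x_0-x^*|_J+Ci\,\big(\varphi(J)+|\theta_0|_J^2\big)^{1/2}.$$
Fix $\varepsilon>0$. Since $B$ is bounded, for each $i$ there is an integer $J(i)>i$, independent of $\delta$ and $T$, such that $\mathbb E|x_{n_i}-x^*|_{J(i)}^2\le\varepsilon^2$.

Define $i_0=0$, $i_{r+1}=2J(i_r)$, $K=\lceil\varepsilon^{-2}\rceil$ and $T=i_K$. By (4.5), some $r<K$ satisfies $\sum_{i_r<j\le i_{r+1}}\varepsilon_j\le C\varepsilon^2$. Put $J=J(i_r)$. By (4.4), some $k\in(J,2J]$ satisfies $J\,\mathbb E\langle Qg_{n_k},g_{n_k}\rangle\le C$. At $n=n_k$, (4.1) and (4.6) give
$$\mathbb E\,\mathcal E_n-\mathcal E_*\le\mathbb E\langle g_n,x_n-x^*\rangle\le\big(G^2+J\,\mathbb E\langle Qg_n,g_n\rangle\big)^{1/2}\big(\mathbb E|x_n-x^*|_J^2\big)^{1/2}\le C\varepsilon .$$
This holds for all sufficiently small $\delta$, and $\mathcal E(X_\infty)\le\mathcal E_n$. ∎

### 4.2. Any number of particles in finite dimension

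**Theorem 4.7** (Convergence, Part II). *Let Assumption 4.1 hold with $M<\infty$ and $N\ge2$, and fix $\kappa\in(0,1)$. There are $\delta_0,c,A>0$ such that, for $\delta\le\delta_0$ and $\alpha\ge\delta^{-A}$,*
$$\mathbb P\Big(\mathcal E(X_\infty)-\min_V\mathcal E\le\delta^c\Big)\ge1-\delta^c .$$

*Proof.* By Proposition 4.4 with $\Gamma=1/\delta$ and $\ell=M$, we may take $\alpha=\infty$. Put $u_n=\mathcal E_n-\min_V\mathcal E$. Smoothness and (4.1) give $2\mu u_n\le|g_n|^2\le2Lu_n$.

**Step 1.** *(The noise creates slope.)* Let $\Theta_n=\mathbf X_n/R_n$. Define the real arrays
$$z=(\langle g_n,\Theta_n^{ij}\rangle)_{i,j},\qquad \tilde z=(\langle g_n,\Theta_{n+1}^{ij}\rangle)_{i,j},\qquad w=\big((d_n^i-d_n^j)/R_n\big)_{i,j},$$
and put $\Psi_n=|z|^2\le|g_n|^2$. One $d_n^i$ vanishes and another is at least $D_n/2$, so $1/(2N)\le|w|\le1$. By (3.1),
$$\mathbf X_{n+1}=-bR_n(\Theta_n-s\,w\otimes W_n).$$
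The inequality $1/t\ge2-t$ gives
$$|\tilde z|^2\ge|z-sw\langle g_n,W_n\rangle|^2\,\big(1+2s\langle\Theta_n,w\otimes W_n\rangle-s^2|w|^2|W_n|^2\big).$$
The odd terms have mean zero. By Remark 2.2,
$$\mathbb E[|\tilde z|^2\mid\mathcal F_n]\ge\Psi_n+s^2|g_n|^2\Big(\frac{\beta_M}{4N^2}-3s^2\Big)-5s^2|z||g_n| .$$
Since $|g_{n+1}-g_n|\le LR_{n+1}$, we also have
$$\Psi_{n+1}\ge|\tilde z|^2-2LR_{n+1}|\tilde z|\ge|\tilde z|^2-2LR_n\big(|z|+s|\langle g_n,W_n\rangle|\big).$$
On $\{R_n\ge\delta\}$ we have $s^2\le2R_n$. On this event, for small $\delta$, Young's inequality gives
$$\mathbb E[\Psi_{n+1}\mid\mathcal F_n]\ge\Psi_n+c\delta|g_n|^2-C_1R_n|z|-CR_n^2 .$$

**Step 2.** *(A corrected energy.)* Put $\mathcal H_n=Ku_n-\Psi_n$ with $K=\max(4L,2NC_1)$. Then $Ku_n/2\le\mathcal H_n\le Ku_n$. Since $S_n\ge R_n|z|/N$, Lemma 4.3 absorbs the term $C_1R_n|z|$. Therefore
$$\mathbb E[\mathcal H_{n+1}\mid\mathcal F_n]\le(1-c\delta)\mathcal H_n+CR_n^2\quad\text{on }\{R_n\ge\delta\}. \tag{4.7}$$

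**Step 3.** *(The useful range of radii.)* Take $\delta^{2/3}<R_0$, and let $\vartheta$ be the first time with $R_\vartheta\le\delta^{2/3}$. Outside an event of probability $C\sqrt\delta$, we have $\vartheta\le\delta^{-3/2}$ and $s|W_n|\le1/2$ for all $n\le\delta^{-3/2}$. This follows from Theorem 3.1 and the fourth moment of $W$. In that case $R_\vartheta\ge\delta^{2/3}/4$.

Let $\Omega_k$ be the event that $\delta\le R_n\le\delta^{3/5}$ for $\vartheta\le n\le\vartheta+k$. Put $J=\lfloor\log(1/\delta)/(12C_0\delta)\rfloor$. Lemma 3.3, applied at time $\vartheta$, gives $\mathbb P(\Omega_J^c)\le C\delta^{1/12}$. By (4.7), the numbers $y_k=\mathbb E[\mathcal H_{\vartheta+k}\mathbf 1_{\Omega_k}]$ satisfy
$$y_{k+1}\le(1-c\delta)y_k+C\delta^{6/5}.$$
Hence $y_J\le C\delta^{c'}$ for some $c'>0$. Markov's inequality and the monotonicity of $u_n$ finish the proof. ∎

## 5. Rates Uniform in the Galerkin Dimension

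Let $\mathcal A_n$ be the affine hull of the swarm at time $n$. The *width* $\varpi$ of the initial swarm is the largest number with the following property: every vector $e$ parallel to $\mathcal A_0$ can be written as $\sum w_{ij}X_0^{ij}$ with $\sum|w_{ij}|\le|e|/\varpi$. Clearly $0<\varpi\le D_0$. The hull $\mathcal A_0$ will play the role of the initial ensemble span in ensemble Kalman inversion [11].

**Theorem 5.1** (Minimization over the affine hull). *Let Assumption 4.1 hold with $M\le\infty$, $\alpha=\infty$ and $\dim\mathcal A_0=\min(N-1,M)$. For $\eta\in(0,1)$ and $\Gamma\ge\max(N,D_0,1/\varpi,1/\eta)$,*
$$\mathbb P\Big(\mathcal E(X_\infty)>\min_{\mathcal A_0}\mathcal E+\eta\Big)\le C\,\Gamma^6\Big(\sqrt\delta+\kappa\log_+\frac{CD_0^2}{\eta\varpi}\Big),$$
*where $C$ depends only on $L,\mu,\Delta$.*

*Proof.* **Step 1.** *(Stability of the shape.)* By (3.1), $v_n^{ij}=(-b)^{-n}X_n^{ij}$ is a martingale. Suppose that
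$$\max_{i,j}|v_n^{ij}-v_0^{ij}|\le\varpi/2. \tag{5.1}$$
Then $D_n\le2b^nD_0$. We claim that every $e$ parallel to $\mathcal A_n$ has a representation
$$e=\sum w_{ij}X_n^{ij},\qquad\sum|w_{ij}|\le\frac{2|e|}{b^n\varpi}. \tag{5.2}$$
Represent a vector $u$ parallel to $\mathcal A_0$ as in the definition of $\varpi$, and replace each $v_0^{ij}$ by $v_n^{ij}$. The resulting vector $u'$ satisfies $|u'-u|\le|u|/2$. If $\mathcal A_0=V$, repeating this on the residual $u-u'$ and summing the geometric series proves (5.2). Otherwise the initial particles are affinely independent. Then $u\mapsto u'$ is a linear map onto the span of the $v_n^{ij}$ with $|u'|\ge|u|/2$, which again proves (5.2).

**Step 2.** *(A martingale in the moving hull.)* Let $y_0\in B$ minimize $\mathcal E$ on $\mathcal A_0$. We construct $y_n\in\mathcal A_n$ up to the first time $\vartheta$ at which (5.1) fails or $|y_n-y_0|>\eta/(2G)$. For $n<\vartheta$, represent $y_n-x_n$ as in (5.2). To make the choice measurable, take the admissible coefficients of least Euclidean norm. Set
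$$y_{n+1}=x_n-\frac1b\sum w_{ij}X_{n+1}^{ij}=y_n-s\sum w_{ij}(d_n^i-d_n^j)\,W_n .$$
This point lies in $\mathcal A_{n+1}$. Before $\vartheta$ we have $|y_n-x_n|\le C$, so the coefficient of $W_n$ is at most $Cs\Gamma^2$ in absolute value. The corresponding coefficient for $v_n^{ij}$ is at most $2sD_0$. Doob's inequality for the stopped martingales gives
$$\mathbb P(\vartheta\le n)\le C\Gamma^6s^2n. \tag{5.3}$$

**Step 3.** *(Descent.)* On the event $\{n<\vartheta,\ \mathcal E_n>\mathcal E(y_0)+\eta\}$, (4.1) and (5.2) give
$$\eta\le\langle g_n,x_n-y_0\rangle\le\frac{CS_n}{b^n\varpi}+\frac\eta2 .$$
Put $q=\min(1,c_1\eta\varpi/D_0^2)$ with $c_1$ small. If $b^n\le q$, Lemma 4.3 shows that the conditional mean decrease on this event is at least $c\eta\varpi b^n$.

Let $n_0\ge0$ be the first such $n$, and put $n_1=n_0+\lceil\delta^{-1/2}\rceil$. Then $b^{n_1}\ge cq$. The total decrease is at most $\Delta$, so summing over $n_0\le n<n_1$ yields
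$$\mathbb P\big(\vartheta>n_1,\ \mathcal E_{n_1}>\mathcal E(y_0)+\eta\big)\le\frac{C\sqrt\delta}{\eta\varpi q}\le C\Gamma^6\sqrt\delta .$$
Finally $s^2n_1\le C(\sqrt\delta+\kappa\log(1/q))$, and (5.3) completes the proof. ∎

**Corollary 5.2** (Joint particle and Galerkin rate). *Let Assumption 4.1(1) hold. Suppose that $\beta_k\asymp k^{-2a}$ with $a>1/2$, and that $\sum_kk^{2\nu}\langle x^*,\phi_k\rangle^2<\infty$ with $0<\nu\le a$. Let the initial particles be independent copies of $rW$. Consider either of the following cases:*

1. *(Spread swarm.) The radius $r>0$ is fixed, and $\kappa\le N^{-A_1}$.*
2. *(Concentrated swarm.) The fraction $\kappa\in(0,1)$ is fixed, $\mathcal E(0)<\mathcal E_*+\Delta$, and $r=N^{-A_1}$.*

*There are $A_1,A_2,A_3,M_0,C$, independent of $N$ and $M$, such that*
$$\mathbb P\Big(\mathcal E(X_\infty)-\mathcal E_*\le C\big(N^{-2\nu}+M^{-2\nu}\big)\Big)\ge1-\frac CN$$
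*whenever $M_0\le M\le\infty$, $\delta\le N^{-A_2}$ and $(\kappa\delta)^{-A_3}\le\alpha\le\infty$.*

When $\delta$ and $\kappa$ are chosen as large as allowed, Theorem 3.1 and Markov's inequality show that the same accuracy is reached after polynomially many iterations in $N$.

*Proof.* We may take $N$ large. Call an event *typical* if it has probability at least $1-C/N$.

**Step 1.** *(The initial swarm.)* The dimension condition of Theorem 5.1 holds almost surely. Typically $\max_i|X_0^i|\le rN$. By considering first coordinates, we see that all pair distances are typically at least $rN^{-3}$.

Let $j=\min(N-1,M)$. The first $j$ coordinates of $X_0^i-X_0^{j+1}$, $i\le j$, form a matrix distributed as $r\Lambda Z(I+\mathbf 1\mathbf 1^{\mathsf T})^{1/2}$. Here $Z$ is a standard Gaussian $j\times j$ matrix, and $\Lambda$ is diagonal with entries at least $\sqrt{\beta_N}$. The distance of a column of $Z$ from the span of the others is the modulus of a standard normal variable. Typically all these distances exceed $N^{-2}$, so the least singular value of $Z$ is at least $N^{-5/2}$. Thus $\varpi\ge crN^{-a-3}$.

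Typically some particle has energy at most $\mathcal E_*+\Delta$. In case 2 this follows from continuity at $0$. In case 1, the law of $W$ converges as $M\to\infty$ to a Gaussian law with full support. Each particle therefore has this property with probability bounded below, uniformly in $M\ge M_0$.

**Step 2.** *(Approximation by the hull.)* If $M<N$, then $\mathcal A_0=V$ and $\operatorname{dist}(x^*,\mathcal A_0)^2\le CM^{-2\nu}$. Otherwise we follow the Gaussian range-finding argument of [8]. An orthogonal change of the particle index gives
$$\mathcal A_0=rN^{-1/2}\xi^0+\operatorname{span}(\xi^1,\dots,\xi^{N-1}),$$
where the $\xi^i$ are independent copies of $W$. Put $k=\lfloor N/4\rfloor$ and $x=x^*-rN^{-1/2}\xi^0$. Divide the first $k$ coordinates by the standard deviations of the corresponding coordinates of $W$. Then $x$ becomes a vector $\hat x\in\mathbb R^k$, and $\xi^1,\dots,\xi^{N-1}$ become the columns of a standard Gaussian matrix $Z$.

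For $w=Z^+\hat x$, the vector $\sum w_i\xi^i$ agrees with $x$ in the first $k$ coordinates. Given $Z$ and $\xi^0$, its remaining part has the law of $|w|(I-P_k)W$. By the inverse Wishart law, $|\hat x|^2/|w|^2$ is $\chi^2_{N-k}$-distributed. The variable $|(I-P_k)W|^2$ has mean $O(N^{1-2a})$ and variance $O(N^{1-4a})$. Chebyshev's inequality therefore shows that, typically,
$$|\hat x|^2\le CN^{2a-2\nu},\quad |w|^2\le CN^{2a-2\nu-1},\quad |(I-P_k)W|^2\le CN^{1-2a},\quad |(I-P_k)x|^2\le CN^{-2\nu}.$$
Hence $\operatorname{dist}(x^*,\mathcal A_0)^2\le CN^{-2\nu}$. For every $M$, smoothness now gives
$$\min_{\mathcal A_0}\mathcal E-\mathcal E_*\le C(N^{-2\nu}+M^{-2\nu}).$$

**Step 3.** *(Choice of parameters.)* Condition on the initial swarm and apply Theorem 5.1 with $\eta=N^{-2\nu}$ and $\Gamma$ a power of $N$. We have $D_0^2/(\eta\varpi)\le CrN^{a+5+2\nu}$. In case 1, $\Gamma$ does not depend on $A_1$, so the failure probability is at most $C/N$ for large $A_1,A_2$. In case 2 the logarithm vanishes for large $A_1$, and we then choose $A_2$. This proves the claim for $\alpha=\infty$.

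For finite $\alpha$, note that $\mathbb E|(I-P_\ell)W|^2\le C\ell^{1-2a}$. By Markov's inequality, the initial tails are typically below any prescribed $\varepsilon\in(0,1)$ once $\ell$ is a suitable power of $N/\varepsilon$. Apply Lemma A.1 to each initial pair, with one particle held fixed and $\varrho=rN^{-3}$. It shows that the gap between the two lowest energies is typically at least a negative power of $N$. Proposition 4.4 thus applies with $\Gamma$ and $\ell$ powers of $1/(\kappa\delta)$, which determines $A_3$. ∎

**Proposition 5.3** (Lower bounds). *Let $M=\alpha=\infty$, $\beta_k\asymp k^{-2a}$ and $\mathcal E(x)=\frac12|x-\phi_1|^2$. Let the initial particles be independent copies of $rW$, with $r$ fixed.*

1. *For any fixed $\gamma\in(0,2)$ and $\kappa\in(0,1)$, there is $c>0$ such that $\mathbb P(\mathcal E(X_\infty)\ge c(\log N)^{-4a})\to1$ as $N\to\infty$.*
2. *If $\kappa$ is sufficiently small in terms of $N$ and $\delta$, then $\mathbb P(\mathcal E(X_\infty)\ge cN^{-2a})\to1$ for some $c>0$. Thus the exponent in case 1 of Corollary 5.2 is optimal for $\nu=a$.*

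*Proof.* Let $F$ be spanned by $j<k$ independent copies of $W$. Standardizing the first $k$ coordinates maps $F$ to a uniformly distributed $j$-dimensional subspace $F'$ of $\mathbb R^k$. Moreover, $\operatorname{dist}(\phi_1,F)^2\ge(\beta_k/\beta_1)\operatorname{dist}(e_1,F')^2$. With independent chi-square variables, this gives
$$\mathbb P\Big(\operatorname{dist}(\phi_1,F)^2\le\frac{\beta_k}{2\beta_1}\Big)\le\mathbb P(\chi_j^2\ge\chi_{k-j}^2)\le\mathbb Ee^{(\chi_j^2-\chi_{k-j}^2)/4}=3^{j/2}(2/3)^{k/2}. \tag{5.4}$$

For (1), take $n=\lceil C\log N\rceil$, so that $\mathbb E|X_\infty-X_n^1|\le1/N$ by Theorem 3.1. The point $X_n^1$ lies in the span of $X_0^1$, of $W_0,\dots,W_{n-1}$, and of the initial positions of the particles that are best at times $0,\dots,n-1$. There are at most $N^n$ sequences of such indices. A union bound in (5.4), with $j\le2n+1$ and $k=\lceil C'\log^2N\rceil$, proves (1).

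For (2), (5.4) with $j=N$ and $k=4N$ gives $\operatorname{dist}(\phi_1,\mathcal A_0)^2\ge cN^{-2a}$ with probability tending to one. Let $\Pi$ project onto the orthogonal complement of the directions of $\mathcal A_0$. By (3.1) and induction, $\mathbb E[|\Pi\mathbf X_n|^2\mid\mathcal F_0]\le n\zeta^2\rho^{n-1}R_0^2$. Each $x_n-x_{n-1}$ is an entry of $\mathbf X_n$. Hence $\operatorname{dist}(X_\infty,\mathcal A_0)\le\sum_n|\Pi\mathbf X_n|$, and the mean of this sum tends to zero as $\kappa\to0$. ∎

## 6. Conclusion

Near $\lambda h=2$, the common-noise scheme of [9] approximates a nondegenerate global minimizer to any accuracy with high probability. The initial sample only has to find a fixed sublevel set. After that, two particles suffice even in infinite dimension, and larger Gaussian swarms give algebraic rates at polynomial cost, uniformly in the Galerkin dimension.

These convergence results do not cover small time steps, and the exponents in the parameter conditions are not optimized. Theorem 4.6 gives no rate. Its extension to a fixed $N\ge3$ with $M=\infty$ remains open.

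## Appendix A. From infinite to finite inverse temperature

**Lemma A.1** (Near ties). *Let Assumption 4.1(1) hold. Let $Y=y+pW$ and $Y'=y'+p'W$, where $y,y'\in V$, $p,p'\ge0$ and $\bar p=p+p'>0$. For $\ell\ge1$, $\varrho>0$ and $0<t\le\mu\varrho^2/8$, the event*
$$Y,Y'\in B,\quad|Y-Y'|\ge\varrho,\quad|(I-P_\ell)(Y-Y')|\le\frac{\mu\varrho^2}{8G},\quad|\mathcal E(Y)-\mathcal E(Y')|\le t$$
*has probability at most $Ct\ell^2\big(\varrho^{-2}+(\varrho\bar p\sqrt{\beta_\ell})^{-1}\big)$, where $C=C(L,\mu)$.*

*Proof.* Regard $F=\mathcal E(Y)-\mathcal E(Y')$ as a function of $W$. Its gradient $p\nabla\mathcal E(Y)-p'\nabla\mathcal E(Y')$ is $L\bar p^2$-Lipschitz. Put $e=Y-Y'\in V$. On the event, $|\nabla F|\le\bar pG$, and (4.1) gives
$$\langle\nabla F,e\rangle\ge\bar p\,(\mu|e|^2/2-t).$$
Hence $\langle\nabla F,P_\ell e\rangle\ge\bar p\mu|e|^2/4$. Some $k\le\min(\ell,M)$ therefore satisfies $|\partial_kF|\ge u:=\bar p\mu\varrho/(4\sqrt\ell)$.

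Fix $k$ and condition on the other coordinates. Partition the $k$-th axis at the multiples of $u/(2L\bar p^2)$. If an interval contains a point with $|\partial_kF|\ge u$, then $F$ is monotone on it with $|\partial_kF|\ge u/2$. The set $\{|F|\le t\}$ has length at most $4t/u$ in such an interval. The maxima of the Gaussian density over all the intervals sum to at most $\beta_\ell^{-1/2}+2L\bar p^2/u$. Multiply these two bounds and sum over $k$. ∎

*Proof of Proposition 4.4.* Hats denote the process with $\alpha=\infty$. Exponents written $O(1)$ depend only on $L,\mu,\Delta,\bar\kappa$, and $A$ is chosen last.

**Step 1.** *(A finite horizon.)* Put $n_1=\lceil12\log\Gamma/((1-\kappa)\delta)\rceil$. Since $R_0\le\Gamma^2$ and $2-\gamma\ge\delta/2$, Theorem 3.1 gives $\mathbb E|X_\infty-X_{n_1}^1|\le C\Gamma^{-3}$ for both processes. It suffices to prove $|X_{n_1}^1-\hat X_{n_1}^1|\le1/(3\Gamma)$ outside an event of probability $C/\Gamma$.

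**Step 2.** *(An energy gap at every step.)* Let $\varrho=\Gamma^{-7}e^{-2C_0\delta n_1}\ge\Gamma^{-O(1)}$. Outside an event of probability $C/\Gamma$, for all $n\le n_1$ and $i\ne j$,
$$\varrho\le|\hat X_n^{ij}|\le\Gamma^3,\qquad|W_n|\le K:=\sqrt{n_1\Gamma},\qquad|(I-P_\ell)\hat X_n^{ij}|\le\frac{\mu\varrho^2}{8G}.$$
The bounds on $|\hat X_n^{ij}|$ follow from Lemma 3.3, and the others from Markov's inequality. For the last one, take $A$ large and note that (3.1) gives $\mathbb E|(I-P_\ell)\hat X_n^{ij}|^2\le\Gamma^{-A}(1+n_1\Gamma^2)$.

Apply Lemma A.1 to each pair at time $n+1$, conditionally on $\mathcal F_n$ and on the event $\{|\hat X_n^{ij}|\ge\varrho\}$. Here $\bar p=\zeta(\hat d_n^i+\hat d_n^j)\ge\varrho/\Gamma$. Choose
$$t=\Gamma^{-O(1)}\sqrt{\beta_\ell}/\ell^2\le\min(\Delta,1/\Gamma,\mu\varrho^2/8)$$
so that the union bound over pairs and times is at most $1/\Gamma$. A particle outside $B$ exceeds the lowest energy by at least $\Delta$. On the remaining event, the best particle of $\hat X$ is therefore ahead of all others by at least $t$, at every time $n\le n_1$.

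**Step 3.** *(Pathwise comparison.)* On this event let $e_n=\max_i|X_n^i-\hat X_n^i|$. Within distance one of the particles $\hat X_n^i$, the gradient is bounded by $\Lambda=C\Gamma^3$. Suppose that
$$e_n\le e_*:=\min\big(1/(3\Gamma),\,t/(4\Lambda)\big).$$
Then the same index is best in both swarms, with a gap of at least $t/2$. Hence $|\mathfrak m_n-\hat{\mathfrak m}_n|\le e_n+\omega$, where $\omega=\Gamma^4e^{-\alpha t/2}$. The update rule gives
$$e_{n+1}\le(3+2K)(e_n+\omega).$$
Since $e_0=0$, induction yields $e_n\le(6+4K)^n\omega$ for all $n\le n_1$, provided that $(6+4K)^{n_1}\omega\le e_*$. This holds when $\alpha\ge\Gamma^{O(1)}t^{-2}$, and therefore when $\alpha\ge\Gamma^A\ell^4/\beta_\ell$ with $A$ large. ∎
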